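# Load Capacity of Pseudo-Inverse Load Distribution in Cooperative Manipulation: Coefficient Design and Worst-Case Grasps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much of the strength of $N$ robotic agents, which rigidly grasp an object, can be delivered by the non-squeezing pseudo-inverse of the grasp matrix with constant virtual masses and inertias. We assume that the force and the torque of each agent are limited in Euclidean norm, and we leave the centroid of the virtual masses free. Firstly, we prove that for every planar team the coefficients can be chosen to deliver any fraction below $\sqrt3-1\approx73.2\%$ of the attainable wrench set, and that this constant is optimal. Secondly, we show that the optimal constant for spatial teams lies between $(\sqrt{21}-1)/6\approx59.7\%$ and $(2\sqrt2-1)/3\approx60.9\%$. The guarantees hold for any number, placement and strength of the agents. Moreover, no linear distribution can guarantee more than $3/4$ in the plane or $(\sqrt5-1)/2$ in space. The unfavorable grasps are built from equiangular lines. Finally, we give an explicit rule for the coefficients that guarantees $1/\sqrt2$ and $1/\sqrt3$, respectively.

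## I. Introduction

Robots are combined into teams mainly to move loads that are too heavy for one of them. The strength that is actually gained depends on how the required wrench is divided among the agents. Decentralized control schemes favor a fixed linear division, since each agent can then evaluate its own share without communication.

Load distribution has mostly been studied with regard to internal forces (e.g., [2]–[6]). In particular, [2] introduces a family of non-squeezing pseudo-inverses, parameterized by virtual masses and inertias. The relation between such distributions and the physical contact forces is analyzed in [5], and a recent general treatment is given in [6].

Verginis, Mastellaro and Dimarogonas [1] use the family of [2] in both of their control schemes. They propose its coefficients as the means of accommodating agents of unequal power, and set them by hand in their tests. This raises the question that we address: *how well can these coefficients accommodate unequal agents?* A linear distribution stops at the first saturation, when other agents may still have a reserve. It is not evident that any fixed fraction of the team's strength survives.

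It is known from control allocation that a generalized inverse usually misses part of the attainable set [7]; [8] adapts the shares to the task through capability indices that the agents exchange. We are not aware of a worst-case guarantee for the family of [2].

The strongest applicable results that we know come from Banach space theory. The transpose of a linear distribution defines a projection onto the space of rigid motions, and the delivered fraction is the reciprocal of its norm. The Kadec–Snobar theorem [9] bounds the least such norm. A sharper bound was stated in [11] and proved by Deręgowska and Lewandowska [12]. It yields $61.8\%$ for planar and $43.4\%$ for spatial tasks, for some linear map that need not be non-squeezing.

### A. Contribution and Outline

For norm-limited end-effector forces and torques, and a free virtual centroid, our contribution is the following.

1. We raise these two guarantees to $73.2\%$ and $59.7\%$, within the family of [2].
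2. We prove that the planar constant is optimal. The spatial constant is located in an interval of length less than $0.013$, but is not determined exactly. For agents that exert forces only, it is determined exactly for coplanar grasps and for $N\le7$.
3. We give an explicit design rule with a slightly weaker guarantee, and show that two natural simpler rules have no guarantee at all.

The rank–trace estimate in Lemma 3 adapts an argument of Bukh and Cox [13], in the form given in [12]. The function $\delta$ below and the extremal role of equiangular frames are due to [10], and the explicit rule follows Lewis's change of density [14]. The new steps are a block version of that estimate, a fixed-point argument that turns it into coefficients, the use of rigid-body inertia to lower its parameters, and the realization of complex frames by physical grasps.

Section II collects notation and background, and Section III formulates the problem. Section IV contains the guarantees and their converses. Section V gives examples and discusses the limitations, and Section VI concludes.

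## II. Notation and Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. The matrix $S(r)$ satisfies $S(r)x=r\times x$. The symbol $\mathbf 1$ is the vector of ones, $\mathrm i$ is the imaginary unit, and $x_+:=\max\{x,0\}$. Inequalities between vectors are entrywise. Every real square matrix satisfies $(\operatorname{tr}Z)^2\le\operatorname{rank}(Z)\|Z\|_F^2$. For $1<L<D$ we set

$$\phi(L,D):=\sqrt{\frac{D-L}{L(D-1)}},\qquad \delta(L,D):=\frac LD\big(1+(D-1)\phi(L,D)\big).\tag{1}$$

### B. Equiangular Tight Frames

Nonzero row vectors $x_1,\dots,x_N\in\mathbb C^{1\times p}$ of equal norm form an *equiangular tight frame* with coherence $\phi>0$ if $|x_ix_j^*|=\phi\|x_1\|^2$ for $i\ne j$, and $\sum_jx_j^*x_j$ is a multiple of $I_p$.

**Lemma 1.** For such a frame, every complex matrix $Y$ with $p$ rows, and every $i$,

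$$\sum_j\|x_jY\|\ge\big(1+(N-1)\phi\big)\|x_iY\|.\tag{2}$$

*Proof.* Assume unit norms. Tightness gives $\sum_{j\ne i}(x_ix_j^*)x_j=(N/p-1)x_i$. Multiplying by $x_i^*$ shows that $N/p-1=(N-1)\phi^2$. Multiplying instead by $Y$ gives $(N-1)\phi^2\|x_iY\|\le\phi\sum_{j\ne i}\|x_jY\|$. ∎

## III. Problem Formulation

### A. Robotic Agents and Object

Consider $N$ agents that rigidly grasp an object at points $r_1,\dots,r_N$. All vectors are expressed in the object frame, so the $r_i$ are constant. A twist $\xi=(v,\omega)$ gives the point $r$ the velocity $\xi(r):=v+\omega\times r$. Agent $i$ is commanded the wrench $u_i=(f_i,\tau_i)$. The resultant, with $G$ the grasp matrix of [1], is

$$G^\top u=\Big(\sum_if_i,\ \sum_i(\tau_i+r_i\times f_i)\Big).\tag{3}$$

A team is *spatial* if all these vectors range over $\mathbb R^3$. It is *planar* if $r_i,v,f_i\in\mathbb R^2$ and $\omega,\tau_i$ are scalars.

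**Assumption 1 (Capabilities).** The admissible inputs form the set $\mathcal U:=\{u:\|f_i\|\le a_i,\ \|\tau_i\|\le b_i\ \forall i\}$, where $a_i>0$ and $b_i\ge0$.

**Assumption 2 (Full actuation).** The attainable wrench set $\mathcal W:=G^\top\mathcal U$ has nonempty interior.

Assumption 1 describes rated loads or gripper limits that do not depend on the pose. Assumption 2 holds as soon as one $b_i$ is positive. The set $\mathcal W$ is compact and convex, with support function

$$\max_{w\in\mathcal W}\xi^\top w=\sum_i\big(a_i\|\xi(r_i)\|+b_i\|\omega\|\big).\tag{4}$$

### B. Load Distribution

A *linear distribution* is a matrix $K$ with $G^\top K=I$. Choose virtual masses $m_i^\star>0$ and virtual inertias $J_i^\star$, positive definite if $b_i>0$ and zero otherwise. With $M^\star:=\operatorname{diag}\{m_1^\star I,J_1^\star,\dots,m_N^\star I,J_N^\star\}$, the non-squeezing distribution is

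$$G_M^+:=M^\star G(G^\top M^\star G)^{-1}.\tag{5}$$

Define $m^\star:=\sum_im_i^\star$, $\bar r:=\sum_im_i^\star r_i/m^\star$, $s_i:=r_i-\bar r$, and

$$J^\star:=\sum_iJ_i^\star+\sum_im_i^\star S(s_i)^\top S(s_i).$$

In the plane, $S(s_i)^\top S(s_i)$ is replaced by $\|s_i\|^2$. For a demanded force $f$ and torque $\bar\tau$ about $\bar r$, (5) assigns

$$f_i=m_i^\star\Big(\frac f{m^\star}+\big((J^\star)^{-1}\bar\tau\big)\times s_i\Big),\qquad \tau_i=J_i^\star(J^\star)^{-1}\bar\tau.\tag{6}$$

This is the distribution of [1], [2], written about $\bar r$, with the order of the matrix factors that $G^\top G_M^+=I$ requires. In [1], $\bar r$ is also required to be the object's center of mass. We drop this requirement, and Section V shows that this is necessary.

For a linear distribution, let $P_ie$ be the force assigned to agent $i$ when the demanded wrench is that of a force $e$ acting at $r_i$. For $G_M^+$, (6) gives

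$$P_i=m_i^\star\Big(\frac{I_3}{m^\star}+C_i\Big),\qquad C_i:=S(s_i)(J^\star)^{-1}S(s_i)^\top,\tag{7}$$

$$\sum_im_i^\star\operatorname{tr}C_i=3-\operatorname{tr}\Big((J^\star)^{-1}\sum_iJ_i^\star\Big).\tag{8}$$

In the plane it gives $\|P_i\|=m_i^\star(1/m^\star+\|s_i\|^2/J^\star)$.

The *efficiency* of $K$ is the fraction of the attainable set that it delivers in every direction:

$$\kappa(K):=\max\{\kappa\ge0:\ \kappa Kw\in\mathcal U\ \ \forall w\in\mathcal W\}.\tag{9}$$

Let $\kappa^\star$ be the supremum of $\kappa(G_M^+)$ over the coefficients. Let $\kappa^{\rm lin}\ge\kappa^\star$ be the supremum over all linear distributions.

**Problem 1.** Determine how small $\kappa^\star$ can be among all planar and among all spatial teams that satisfy Assumptions 1 and 2, and design coefficients accordingly.

## IV. Main Results

### A. Coefficient Design

In this subsection we use scalar inertias $J_i^\star=\mu_iI$. We treat each force, and each torque with $b_i>0$, as a separate *channel* $k\in\{1,\dots,n\}$. The matrix $G_k$ of a channel is defined by $G_k\xi=a_i\xi(r_i)$ or $G_k\xi=b_i\omega$, respectively, and has full row rank.

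We parameterize the coefficients by $h\in\mathbb R^n_{>0}$, through $m_i^\star=a_i^2/h_k^2$ for a force channel and $\mu_i=b_i^2/h_k^2$ for a torque channel. Then $H:=G^\top M^\star G=\sum_kh_k^{-2}G_k^\top G_k$ is positive definite by Assumption 2. Put

$$A_k:=h_k^{-1}G_kH^{-1/2},\qquad B_k:=A_k^\top A_k,\qquad\text{so that}\quad\sum_kB_k=I.\tag{10}$$

Given a demand $w$, the input of channel $k$ divided by its limit is $h_k^{-2}G_kH^{-1}w$. By (4), the largest norm of this vector over $\mathcal W$ is

$$U_k(h)=\frac1{h_k}\max_{\|e\|=1}\sum_lh_l\|A_lA_k^\top e\|,\tag{11}$$

and $\kappa(G_M^+)=1/\max_kU_k(h)$.

Rigid-body mechanics enters only through the next lemma. The number $D$ in it is the number of inertial parameters of a rigid body [15].

**Lemma 2.** Let $(L,D)=(2,4)$ for planar teams and $(L,D)=(3,10)$ for spatial teams. For every $h$, we have $\sum_k\|B_k\|\le L$, and the $B_k$ span a space of dimension at most $D$.

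*Proof.* We have $\|B_k\|=\|A_kA_k^\top\|$. The matrix $A_kA_k^\top$ equals $P_i$ for a force channel and $\mu_i(J^\star)^{-1}$ for a torque channel. In the plane, the numbers $\ell_k:=\|B_k\|$ are therefore $m_i^\star(1/m^\star+\|s_i\|^2/J^\star)$ and $\mu_i/J^\star$. Their sum is $2$.

In space, let

$$T:=\tfrac12\operatorname{tr}J^\star=\sum_im_i^\star\|s_i\|^2+\tfrac32\sum_i\mu_i.$$

Since $S(s_i)^\top S(s_i)\preceq\|s_i\|^2I_3$, we have $(J^\star)^{-1}\succeq I_3/T$. Hence the second largest eigenvalue of $C_i$ is at least $\|s_i\|^2/T$, and all eigenvalues of $(J^\star)^{-1}$ are at least $1/T$. It follows that $\|B_k\|\le\ell_k$, where, for the two kinds of channel,

$$\ell_k:=m_i^\star\Big(\frac1{m^\star}+\operatorname{tr}C_i-\frac{\|s_i\|^2}T\Big),\qquad \ell_k:=\mu_i\Big(\operatorname{tr}(J^\star)^{-1}-\frac3{2T}\Big).\tag{12}$$

By (8), $\sum_k\ell_k=1+3-1=3$.

For the dimension, note that the quadratic form $\xi\mapsto\|v+\omega\times r\|^2$ is a polynomial of degree two in $r\in\mathbb R^3$. It therefore lies in the span of ten fixed forms. This span also contains $\|\omega\|^2$, which is half the sum of $\|\omega\times e\|^2$ over the coordinate vectors $e$. In the plane, the four forms $\|v\|^2,\ \omega v_1,\ \omega v_2,\ \omega^2$ suffice. Congruence by $H^{-1/2}$ preserves the dimension. ∎

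The second ingredient is a spectral estimate.

**Lemma 3.** Let $A_1,\dots,A_n$ be real matrices of full row rank. Suppose that the $B_k=A_k^\top A_k$ sum to $I$, satisfy $\sum_k\|B_k\|\le L$, and span at most $D$ dimensions. Suppose also that $1<L<D$ and that $\phi=\phi(L,D)$ satisfies

$$\frac LD(1-\phi)(5-\phi)\le1+L\phi^2.\tag{13}$$

Then, for all unit vectors $e_1,\dots,e_n$, the matrix $R$ with entries $R_{kl}:=\|A_lA_k^\top e_k\|$ has spectral radius at most $\delta(L,D)$.

*Proof.* Let $\lambda$ be the spectral radius. By the Perron–Frobenius theorem, $Rt=\lambda t$ for some $t\ge0$ with $\|t\|=1$. Put

$$\alpha_k:=\|A_k^\top e_k\|>0,\qquad z_k:=A_k^\top e_k/\alpha_k,\qquad \beta_k:=\|A_k\|,\qquad Q_{kl}:=\|A_lz_k\|.$$

Then $\sum_k\beta_k^2\le L$ and

$$\sum_lQ_{kl}^2=1,\qquad \sum_lQ_{kl}t_l=\frac{\lambda t_k}{\alpha_k},\qquad Q_{kl}\le\beta_l,\qquad \alpha_k=e_k^\top A_kz_k\le Q_{kk}.\tag{14}$$

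In particular $\alpha_k\le\beta_k$, so $\sigma:=L^{-1/2}\sum_kt_k\alpha_k$ lies in $(0,1]$.

Let $\theta:=\phi\sqrt L$ and define the $n\times n$ matrix

$$Z_{kl}:=t_k\frac{Q_{kl}^2-\theta^2t_l^2}{\beta_l+\theta t_l}=t_k\,z_k^\top\frac{B_l-\theta^2t_l^2I}{\beta_l+\theta t_l}\,z_k.$$

Column $l$ is a fixed linear function of a matrix in the span of $B_1,\dots,B_n$, because that span contains $I$. Hence $\operatorname{rank}Z\le D$.

Since $Q_{kl}\le\beta_l$, we have $|Z_{kl}|\le t_k|Q_{kl}-\theta t_l|$. Using (14) and the Cauchy–Schwarz inequality $\big(\sum_kt_k^3/\alpha_k\big)\big(\sum_kt_k\alpha_k\big)\ge1$, we obtain

$$\|Z\|_F^2\le1+\theta^2-2\theta\lambda\sum_k\frac{t_k^3}{\alpha_k}\le1+L\phi^2-\frac{2\phi\lambda}\sigma.\tag{15}$$

For $0<\alpha\le\beta$ and $x\ge0$, we have $(\alpha^2-x^2)/(\beta+x)\ge\alpha^2/\beta-x$. Together with $Q_{kk}\ge\alpha_k$ and two more uses of Cauchy–Schwarz, this gives

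$$\operatorname{tr}Z\ge\sum_k\frac{t_k\alpha_k^2}{\beta_k}-\theta\ge\frac{(\sum_kt_k\alpha_k)^2}{\sum_kt_k\beta_k}-\theta\ge\sqrt L\,(\sigma^2-\phi).\tag{16}$$

Inserting (15) and (16) in $(\operatorname{tr}Z)^2\le D\|Z\|_F^2$ yields

$$2\phi\lambda\le\sigma\Big(1+L\phi^2-\frac LD(\sigma^2-\phi)_+^2\Big).$$

The derivative of the right side with respect to $\sigma$ is $1+L\phi^2-\frac LD(\sigma^2-\phi)_+(5\sigma^2-\phi)$. By (13) it is nonnegative on $[0,1]$, so we may replace $\sigma$ by $1$. Finally, (1) gives $1-L/D=L\phi^2(D-1)/D$, and hence

$$1+L\phi^2-\frac LD(1-\phi)^2=2\phi\,\delta(L,D).\qquad∎$$

Condition (13) holds for all the pairs that we need.

| $(L,D)$ | $\phi$ | Left side of (13) | Right side of (13) | $1/\delta(L,D)$ |
|---|---|---|---|---|
| $(2,3)$ | $1/2$ | $3/2$ | $3/2$ | $3/4$ |
| $(2,4)$ | $1/\sqrt3$ | $<0.94$ | $5/3$ | $\sqrt3-1$ |
| $(3,6)$ | $1/\sqrt5$ | $<1.26$ | $8/5$ | $(\sqrt5-1)/2$ |
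| $(3,7)$ | $\sqrt2/3$ | $<1.03$ | $5/3$ | $(2\sqrt2-1)/3$ |
| $(3,10)$ | $\sqrt{7/27}$ | $<0.67$ | $16/9$ | $(\sqrt{21}-1)/6$ |

We can now state the guarantees.

**Theorem 1.** Under Assumptions 1 and 2, the following hold, even if only scalar virtual inertias are allowed.

1. Every planar team has $\kappa^\star\ge\sqrt3-1$.
2. Every spatial team has $\kappa^\star\ge(\sqrt{21}-1)/6$.
3. Suppose that all $b_i=0$. Then $\kappa^\star\ge3/4$ for planar teams with collinear grasping points. For spatial teams, $\kappa^\star\ge(\sqrt5-1)/2$ if the grasping points are coplanar, and $\kappa^\star\ge(2\sqrt2-1)/3$ if $N\le7$.

*Proof.* For parts 1 and 2, take $(L,D)$ from Lemma 2. In part 3 there are no torque channels, so $D$ can be lowered to $3$, $6$ and $7$, respectively. Indeed, polynomials of degree at most two on a line and on a plane form spaces of dimensions $3$ and $6$, and in the last case $n\le7$. In each case Lemma 3 applies for every $h$.

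Fix $\lambda>\delta(L,D)$. The $n\times n$ matrices with entries in $[0,1]$ and spectral radius at most $\delta(L,D)$ form a compact set. On this set, $(I-R/\lambda)^{-1}=\sum_{j\ge0}(R/\lambda)^j$ is continuous and has nonnegative entries. Choose $\bar h$ such that $(I-R/\lambda)^{-1}\mathbf1<\bar h\mathbf1$ throughout the set.

The map

$$h\mapsto\Big(\min\{\bar h,\ 1+h_kU_k(h)/\lambda\}\Big)_{k=1}^n$$

is continuous and sends $[1,\bar h]^n$ into itself. By Brouwer's theorem it has a fixed point $h$.

Let $e_k$ attain the maximum in (11) at this point, and form $R$ as in Lemma 3. Its entries lie in $[0,1]$, since $\|A_k\|\le1$. Moreover $h_kU_k(h)=(Rh)_k$, so $h\le\mathbf1+Rh/\lambda$. Therefore

$$h\le(I-R/\lambda)^{-1}\mathbf1<\bar h\mathbf1.$$

The truncation at $\bar h$ is thus inactive, and $h_k=1+h_kU_k(h)/\lambda$ for all $k$. This gives $U_k(h)<\lambda$ for all $k$, that is, $\kappa(G_M^+)>1/\lambda$. Letting $\lambda\downarrow\delta(L,D)$ completes the proof. ∎

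The coefficients of Theorem 1 are defined through a fixed point. At a small cost, they can be replaced by a stationary point of an explicit smooth function.

**Proposition 1.** Let $\Psi:=\ln(m^\star J^\star)$ for planar teams and $\Psi:=\ln(m^\star\det J^\star/\operatorname{tr}J^\star)$ for spatial teams. Under Assumptions 1 and 2, the function

$$\Phi:=\Psi+\sum_i\frac{a_i^2}{m_i^\star}+\sum_{i:\,b_i>0}\frac{b_i^2}{\mu_i}$$

attains its minimum over the positive coefficients. At every stationary point, $\kappa(G_M^+)\ge1/\sqrt2$ in the planar case and $\kappa(G_M^+)\ge1/\sqrt3$ in the spatial case.

*Proof.* Let $c_k$ be the coefficient, $m_i^\star$ or $\mu_i$, of channel $k$. Since $\sum_im_i^\star s_i=0$, we have $\partial J^\star/\partial m_i^\star=S(s_i)^\top S(s_i)$. Hence $c_k\,\partial\Psi/\partial c_k=\ell_k$, with $\ell_k$ as in the proof of Lemma 2. Stationarity therefore means that $h_k^2=\ell_k$ for all $k$. It implies $\|A_k\|\le h_k$ and $\|h\|^2=L$. By (10), (11) and Cauchy–Schwarz,

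$$U_k\le\|h\|\,\|A_k\|/h_k\le\sqrt L.$$

For existence, let $\underline c$ and $\bar c$ be the smallest and the largest coefficient. The matrix $J^\star$ is nondecreasing in each coefficient and homogeneous of degree one, so $\lambda_{\min}(J^\star)$ is at least a positive constant times $\underline c$. Also, either $m^\star\ge\bar c$ or $J^\star\succeq\bar cI$. In space, $\det J^\star/\operatorname{tr}J^\star\ge\lambda_{\min}(J^\star)^2/3$. In both settings we get $e^\Psi\ge\gamma\,\bar c\,\underline c^{\,L-1}$ for some constant $\gamma>0$. The remaining terms of $\Phi$ are at least a positive constant times $1/\underline c$. Thus the sublevel sets of $\Phi$ are compact. ∎

**Remark 1 (Decentralized control).** The coefficients depend only on the grasping points and the limits, so they can be computed off-line and serve for all poses. The prescribed performance law of [1] has the form $u=G_M^+w(t)$. Since $G^\top G_M^+=I$, the object's motion and the demand $w(t)$ do not depend on the coefficients. Suppose that some allocation of $w(t)$ uses at most $59\%$ of every limit, where this allocation may be nonlinear, centralized or squeezing. Then the decentralized law, with coefficients from Theorem 1, respects all the limits.

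**Remark 2 (Joint torque limits).** The same proof applies to limits on individual joints, at a fixed nonsingular configuration of non-redundant arms. Each joint is then a scalar channel. For a wrench space of dimension $p\ge2$, we have $\sum_k\|B_k\|=\operatorname{tr}I_p=p$ and $D=p(p+1)/2$, so $\phi=1/\sqrt{p+2}$. The right side of (13) is at least $3/2$. The left side is at most $3/2$, by direct evaluation for $p\le5$ and because it is below $10/(p+1)$ otherwise. Hence a diagonally weighted pseudo-inverse reaches any efficiency below $1/\delta(p,p(p+1)/2)$. This is the bound that [12] provides for unrestricted linear maps.

### B. Worst-Case Grasps

The converse results rest on one observation. An agent is overloaded if the team can apply a large force at its grasping point while a large share of that force is assigned to it.

**Lemma 4.** Suppose that $g>0$ and the unit vectors $\nu_1,\dots,\nu_N$ satisfy

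$$\sum_ja_j\|\xi(r_j)\|\ge g\,a_i\,|\nu_i^\top\xi(r_i)|\qquad\text{for all }\xi\text{ and }i.\tag{17}$$

Then every linear distribution satisfies $\kappa(K)\,g\sum_i\|P_i\nu_i\|\le N$.

*Proof.* By (4) and (17), the wrench of the force $ga_i\nu_i$ acting at $r_i$ belongs to $\mathcal W$. For this demand, agent $i$ is assigned the force $ga_iP_i\nu_i$. Thus $\kappa(K)g\|P_i\nu_i\|\le1$, and we sum over $i$. ∎

We also need to account for small torque limits. Suppose that all $b_i\le b$, that $\mathcal W$ contains the ball of radius $\varrho$ about the origin, and that $\kappa(K)\ge1/2$. Then the torques assigned to any demand $w$ satisfy

$$\Big\|\sum_i\tau_i(w)\Big\|\le\frac{2Nb}\varrho\|w\|.\tag{18}$$

For $K=G_M^+$, taking $w$ to be a pure torque gives $\|\sum_iJ_i^\star(J^\star)^{-1}\|\le2Nb/\varrho$.

**Theorem 2.** For every $\varepsilon>0$, the following teams exist and satisfy Assumptions 1 and 2. Their torque limits can be taken all zero or all positive.

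1. A planar team of four agents with $\kappa^\star\le\sqrt3-1+\varepsilon$.
2. A spatial team of seven agents with $\kappa^\star\le(2\sqrt2-1)/3+\varepsilon$.
3. A spatial team of six agents with coplanar grasping points and $\kappa^{\rm lin}\le(\sqrt5-1)/2+\varepsilon$.
4. A planar team of three agents with collinear grasping points and $\kappa^{\rm lin}\le3/4+\varepsilon$.

In particular, the constants in parts 1 and 3 of Theorem 1 are optimal.

*Proof.* All the claimed bounds exceed $1/2$, so we only need to consider distributions with $\kappa(K)\ge1/2$. We take all $b_i=b\ge0$, with $b$ small. The constants in the $O(\cdot)$ terms do not depend on the distribution.

*Part 1.* Identify the plane with $\mathbb C$. Place an agent with $a_0=\sqrt3$ at $r_0=0$, and agents with $a_j=1$ at $r_j=e^{2\pi\mathrm ij/3}$, $j=1,2,3$. The vectors

$$x_0=(\sqrt3,0),\qquad x_j=(1,\sqrt2\,r_j)$$

form an equiangular tight frame with coherence $1/\sqrt3$. With $Y=(v,\mathrm i\omega/\sqrt2)^\top$ we have $x_jY=a_j\xi(r_j)$ for $j=0,\dots,3$. By Lemma 1, (17) holds with $g=1+\sqrt3$ for all unit vectors $\nu_i$.

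For $G_M^+$, choose $\nu_i$ with $\|P_i\nu_i\|=\|P_i\|$. By (18),

$$\sum_i\|P_i\|=2-\sum_iJ_i^\star/J^\star=2-O(b).$$

Lemma 4 gives $\kappa(G_M^+)\le2/(1+\sqrt3)+O(b)=\sqrt3-1+O(b)$.

*Part 2.* Here the agents hold a slender rod. The computation is given in Appendix A.

*Part 3.* Place an agent with $a_0=\sqrt5$ at the origin, and agents with $a_j=1$ at $r_j=(\cos\frac{2\pi j}5,\sin\frac{2\pi j}5,0)$, $j=1,\dots,5$. The vectors

$$x_0=(\sqrt5,0,0),\qquad x_j=\Big(1,\ 2\cos\frac{2\pi j}5,\ 2\sin\frac{2\pi j}5\Big)$$

lie along the six diagonals of an icosahedron. They form an equiangular tight frame with coherence $1/\sqrt5$. Let $\nu=(0,0,1)^\top$ and $Y=(v_3,-\omega_2/2,\omega_1/2)^\top$. Then $x_jY=a_j\nu^\top\xi(r_j)$, so (17) holds with $\nu_i=\nu$ and $g=1+\sqrt5$.

Let $w_i$ be the wrench of the force $\nu$ acting at $r_i$. These wrenches span the three-dimensional space $\mathcal V$ of normal forces and in-plane torques. Let $\Pi$ be the coordinate projection onto $\mathcal V$. It annihilates the wrench of every in-plane force acting at a grasping point. Hence, for any linear distribution and any $w\in\mathcal V$,

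$$w=\sum_i\big(\nu^\top f_i(w)\big)w_i+\Pi\Big(0,\sum_i\tau_i(w)\Big).$$

Taking the trace on $\mathcal V$ and using (18) gives $\sum_i\nu^\top P_i\nu=3-O(b)$. Lemma 4 yields $\kappa(K)\le2/(1+\sqrt5)+O(b)$.

*Part 4.* Place agents with force limits $1,2,1$ at the points $-1,0,1$ of the first axis. The frame $(1,-\sqrt3),\ (2,0),\ (1,\sqrt3)$ has coherence $1/2$. With $\nu=(0,1)^\top$ and $Y=(v_2,\omega/\sqrt3)^\top$, Lemma 1 gives (17) with $g=2$. The trace argument of Part 3, now on the two-dimensional space of transverse forces and torques, gives $\sum_i\nu^\top P_i\nu=2-O(b)$. Hence $\kappa(K)\le3/4+O(b)$. ∎

**Remark 3 (Cost of the non-squeezing structure).** Theorems 1 and 2 show that the worst-case efficiency of unrestricted linear distributions exceeds that of the family (5) by less than $0.018$ in the plane and less than $0.021$ in space.

## V. Examples and Discussion

### A. Simpler Rules

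The following two examples show that the coefficients must be designed with some care.

Firstly, suppose that $\bar r$ is required to be the object's center of mass, as in [1]. Place two agents symmetrically about that point, with limits $a_1=b_1=1$ and $a_2=b_2=\epsilon$. The requirement forces $m_1^\star=m_2^\star$. A force of magnitude $1+\epsilon$ along the line through the agents is attainable, but (6) splits it equally. Hence $\kappa\le2\epsilon/(1+\epsilon)$ for every permitted choice of coefficients.

Secondly, suppose that identical agents receive identical masses, as with the Moore–Penrose inverse or any rule based on the limits alone. In the plane, take $a_i=1$ and $b_i=0$. Place one antipodal pair of agents at radius $1$, and $q^2$ antipodal pairs at radius $1/q$. Tangential forces produce the pure torque $2+2q$. By (6), each outer agent is then assigned a force of magnitude $(2+2q)/4$. Hence $\kappa\le2/(1+q)$, which tends to zero, although $\kappa^\star\ge\sqrt3-1$ for every $q$.

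### B. Discussion

The guarantees concern commanded wrenches at the end-effectors. Any effort that an arm spends on its own weight and inertia must be reserved when $a_i$ and $b_i$ are chosen. For limits on individual joints, only the weaker and configuration-dependent statement of Remark 2 is proved. The efficiency (9) refers to the worst direction of loading, so a task with a known demand may be served better. Finally, the gap between $0.597$ and $0.610$ for general spatial teams remains open, and we do not claim that either end is the exact value.

## VI. Conclusion and Future Work

We showed that, for norm-limited forces and torques and a free virtual centroid, a constant non-squeezing pseudo-inverse can deliver a fixed fraction of the strength of any team. The optimal fraction is $\sqrt3-1$ in the plane and lies between $0.597$ and $0.610$ in space. It remains to find the exact spatial constant, and to decide whether unrestricted linear distributions always reach $3/4$ in the plane and $(\sqrt5-1)/2$ in space.

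## Appendix A

We prove part 2 of Theorem 2. For $j=-3,\dots,3$, let $\psi_j:=\pi j/7$ and

$$a_j:=\cos\psi_j,\qquad r_j:=\frac{(\sin\psi_j,\ \epsilon\cos5\psi_j,\ \epsilon\sin5\psi_j)}{\cos\psi_j},\qquad 0\le b\le\epsilon^2,$$

where $\epsilon>0$ is small.

*Step 1: the frame.* Let $x_j:=(\cos\psi_j,\ \sin\psi_j,\ e^{5\mathrm i\psi_j}/\sqrt2)$. Up to phases and a unitary map, this is the frame of the difference set $\{1,2,4\}$ modulo $7$ [16]. We have $\|x_j\|^2=3/2$ and $\sum_jx_j^*x_j=\frac72I_3$. For $i\ne j$ and $\psi=\psi_i-\psi_j$,

$$4|x_ix_j^*|^2=|2\cos\psi+e^{5\mathrm i\psi}|^2=3+2\cos2\psi+2\cos4\psi+2\cos6\psi=2.$$

The frame is therefore equiangular and tight, with coherence $\sqrt2/3$.

*Step 2: condition (17).* Given a twist, put

$$Y:=\begin{bmatrix}v_1&v_2+\mathrm iv_3\\0&\omega_3-\mathrm i\omega_2\\0&\sqrt2\,\mathrm i\epsilon\omega_1\end{bmatrix}.$$

The second entry of $x_jY$ is exactly the transverse part of $a_j\xi(r_j)$, written as a complex number. The first entry differs from the axial part by $\epsilon(\omega_2\sin5\psi_j-\omega_3\cos5\psi_j)$. Hence

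$$\big|\,a_j\|\xi(r_j)\|-\|x_jY\|\,\big|\le\epsilon\|Y\|_F,\qquad\sum_j\|x_jY\|\ge\sqrt{7/2}\,\|Y\|_F,$$

where the second inequality follows from tightness. By Lemma 1, (17) holds for all unit vectors $\nu_i$ with $g=1+2\sqrt2-O(\epsilon)$.

Since $\|Y\|_F\ge\epsilon\|\xi\|$, these estimates and (4) also show that $\mathcal W$ contains a ball about the origin of radius proportional to $\epsilon$. Thus Assumption 2 holds, and (18) gives

$$\Big\|\sum_iJ_i^\star(J^\star)^{-1}\Big\|=O(\epsilon)\tag{19}$$

whenever $\kappa(G_M^+)\ge1/2$.

*Step 3: the shares.* Let $\Theta:=\sum_im_i^\star\|s_i\|^2$ and $\Theta_1:=\sum_im_i^\star s_{i,1}^2$, where $s_{i,1}$ is the first coordinate of $s_i$. The first coordinates $\tan\psi_j$ of the grasping points are distinct, so

$$\|r_i-r_j\|^2\le\big(1+O(\epsilon^2)\big)(r_{i,1}-r_{j,1})^2.$$

We have $\Theta=\frac1{2m^\star}\sum_{i,j}m_i^\star m_j^\star\|r_i-r_j\|^2$, and the analogous identity holds for $\Theta_1$. Therefore $\Theta\le(1+O(\epsilon^2))\Theta_1$, uniformly in the masses.

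If $\omega_1=0$, then $\|\omega\times s_i\|^2\ge\|\omega\|^2s_{i,1}^2$, and so $\omega^\top J^\star\omega\ge\Theta_1\|\omega\|^2$. Hence the middle eigenvalue of $(J^\star)^{-1}$ is at most $1/\Theta_1$. Consequently the middle eigenvalue of $C_i$ is at most $\|s_i\|^2/\Theta_1$, and its smallest eigenvalue is zero. From (7), (8) and (19),

$$\sum_i\|P_i\|\ge1+\sum_im_i^\star\operatorname{tr}C_i-\frac\Theta{\Theta_1}\ge3-O(\epsilon).$$

This holds for arbitrary matrices $J_i^\star$, not only scalar ones. Lemma 4, with $\|P_i\nu_i\|=\|P_i\|$, now gives

$$\kappa(G_M^+)\le\frac7{3(1+2\sqrt2)}+O(\epsilon)=\frac{2\sqrt2-1}3+O(\epsilon).\qquad∎$$
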